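\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hinf}{\widetilde H_n^{\inf}(\alpha)}
\newcommand{\Hsup}{\widetilde H_n^{\sup}(\alpha)}

\title{\bf Finite sample confidence intervals for the Hurst parameter of a fractional Brownian motion: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and elementary proof of the result of Breton and Coeurjolly on non-asymptotic confidence intervals for the Hurst parameter, with known or unknown scaling coefficient. We recover the same intervals, levels and asymptotic lengths. The main step is that, after filtering with $\ell+1$ coefficients and two vanishing moments, a fractional Brownian motion has correlations of $\ell^1$-norm at most $3\ell$, whatever the Hurst parameter. This follows by counting the corners of a triangular pulse. The argument also shows that the two technical assumptions originally made on the filter always hold.
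\end{abstract}

\tableofcontents

\section{Introduction}

A fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$ and scaling coefficient $C>0$ is a centered Gaussian process $B_H$ such that $B_H(0)=0$ and $\EE[(B_H(t)-B_H(t'))^2]=C^2|t-t'|^{2H}$, see \citet{MVN}. A classical way to estimate $H$ is to filter a discretized path and to average the squares of the result \citep{IL,KW,Coe}.

Confidence intervals with a guaranteed level at a fixed sample size were obtained by \citet{BNP}, for second order increments, when $C$ and an upper bound $H^\star<1$ on $H$ are known. \citet{BC}, referred to as [BC] below, removed these restrictions. Our purpose is to simplify the proof of their main result (Propositions 6 and 7 of [BC]). We summarize it here, and state it in full in Section~\ref{sec:CI}.

\begin{proposition}[Breton and Coeurjolly]\label{prop:BC}
Let $B_H$ be observed at the times $i/n$, $0\le i<n$, let $\alpha\in(0,1)$, and let $a=(a_0,\dots,a_\ell)$ be a filter of order at least $2$ such that
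\begin{equation}\label{eq:tau}
\tau^a:=\sum_{q\ne r}a_qa_r(q-r)^2\log|q-r|>0.
\end{equation}
Above an explicit sample size, which depends neither on $H$ nor on $\alpha$, the quadratic variations along $a$ and its dilations give explicit intervals containing $H$ with probability at least $1-\alpha$. These intervals shrink almost surely to $\{H\}$. Their length is equivalent to an explicit multiple of $1/(\sqrt n\log n)$ if $C$ is known, and of $1/\sqrt n$ otherwise.
\end{proposition}

The original proof has three inputs. The first is a concentration inequality, derived by Malliavin calculus from the density formula of \citet{NV}. The second is a bound, uniform in $H$, on the $\ell^1$-norm of the correlation function $\rho_H^a$ of the filtered series. This is the delicate point, because the variance and all the covariances of that series vanish as $H\to1$. In [BC] it is handled by a binomial series, estimates of its coefficients and l'Hospital's rule, under the assumption $\tau^a\neq0$, which is checked numerically filter by filter. The third input is the law of large numbers of \citet{Coe}. The later extension to other Gaussian processes by \citet{KM} takes the concentration inequality and the fBm correlation sums from [BC].

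Our proof differs as follows.
\begin{itemize}
\item We show that $\|\rho_H^a\|_{\ell^1(\ZZ)}\le3\ell$ for every $H$ and every filter of order at least $2$, without estimating any individual correlation. We write the covariance as an integral over triangular pulses. The filter annihilates a pulse except near its three corners, and the Cauchy--Schwarz inequality gives the bound. The case $H\to1$ needs no separate treatment.
\item The same integral bounds the variance from below, and this proves \eqref{eq:tau} for all such filters.
\item Both tails of the concentration inequality come from one convexity inequality, with the constants of [BC]. The law of large numbers then follows from the Borel--Cantelli lemma.
\end{itemize}

Several ideas are borrowed. Building fBm from triangular pulses is due to \citet{CGM96}. That vanishing moments make a piecewise polynomial signal sparse is a basic principle of wavelet analysis, see \citet{Mal}. We have not found their combination, Proposition~\ref{prop:l1}, in the literature. Section~\ref{sec:conc} is the standard Chernoff method for Gaussian quadratic forms \citep{LM,HKZ}, with a chord bound in the manner of \citet{Hoe}, and we claim no novelty for it. The intervals themselves, and their derivation from the tail bounds, are those of [BC].

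Section~\ref{sec:conc} contains the tail bounds and Section~\ref{sec:fbm} the pulse argument. The main result is proved in Section~\ref{sec:CI}, and the two proofs are compared in Section~\ref{sec:disc}. Appendix~\ref{sec:app} gives two complements which the main proof does not use.

\section{Concentration inequalities}\label{sec:conc}

\begin{proposition}\label{prop:conc}
Let $(X_1,\dots,X_N)$ be a centered Gaussian vector with unit variances, and let $\kappa<\infty$ satisfy $2\sum_j|\EE[X_iX_j]|\le\kappa$ for all $i$. Set $W=\frac1N\sum_iX_i^2$ and $\varphi_N(x;\kappa)=(xe^{1-x})^{N/\kappa}$. Then
$$
\PP(W\ge x)\le\varphi_N(x;\kappa)\quad(x\ge1),
\qquad
\PP(W\le x)\le\varphi_N(x;\kappa)\quad(0<x\le1).
$$
\end{proposition}

\begin{proof}
The eigenvalues $\lambda_i$ of the covariance matrix have sum $N$. They lie in $[0,\kappa/2]$, since no eigenvalue exceeds the largest absolute row sum. By diagonalization, $NW$ has the law of $\sum_i\lambda_i\xi_i^2$, with independent standard Gaussian $\xi_i$. For any real $\theta<1/\kappa$, the function $\lambda\mapsto-\frac12\log(1-2\theta\lambda)$ is convex on $[0,\kappa/2]$, so it lies below its chord:
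$$
\log\EE[e^{\theta NW}]=-\frac12\sum_i\log(1-2\theta\lambda_i)
\le-\sum_i\frac{\lambda_i}{\kappa}\log(1-\kappa\theta)=-\frac N\kappa\log(1-\kappa\theta).
$$
For $\theta=(1-1/x)/\kappa$, this reads $\EE[e^{\theta N(W-x)}]\le\varphi_N(x;\kappa)$. As $\theta$ has the sign of $x-1$, Markov's inequality gives both bounds.
\end{proof}

\begin{remark}
With $x=1\pm t/\sqrt N$, these are exactly the bounds $\varphi_{r,N}(t;\kappa)$ and $\varphi_{l,N}(t;\kappa)$ of [BC, Proposition~2].
\end{remark}

\section{Applications to filtered fractional Brownian motion}\label{sec:fbm}

\subsection{Notation}

Throughout, $a=(a_0,\dots,a_\ell)$ is a filter of order at least $2$, as in [BC, Section 4]. This means that $a$ is a nonzero real vector with
\begin{equation}\label{eq:filter}
\sum_{q}a_q=\sum_{q}qa_q=0.
\end{equation}
We write $|a|^2=\sum_qa_q^2$. The filtered observations and their mean square are
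$$
V^a(i/n)=\sum_{q=0}^\ell a_qB_H\Big(\frac{i-q}n\Big)\quad(\ell\le i<n),
\qquad
S_n^a=\frac1{n-\ell}\sum_{i=\ell}^{n-1}V^a(i/n)^2 .
$$
Since $\sum_qa_q=0$, any vectors $e_q,f_r$ of a real Hilbert space satisfy
\begin{equation}\label{eq:polar}
\Big\langle\sum_qa_qe_q,\sum_ra_rf_r\Big\rangle=-\frac12\sum_{q,r}a_qa_r\|e_q-f_r\|^2 .
\end{equation}
In particular, the covariance of the filtered series at lag $j$ is $C^2n^{-2H}\pi_H^a(j)$, where
$$
\pi_H^a(j)=-\frac12\sum_{q,r}a_qa_r|j+q-r|^{2H}.
$$
We shall see that $\pi_H^a(0)>0$, so that we may define
$$
\rho_H^a=\frac{\pi_H^a}{\pi_H^a(0)},\qquad
\kappa^a=2\sup_{0<H<1}\|\rho_H^a\|_{\ell^1(\ZZ)},\qquad
W_n^a=\frac{n^{2H}S_n^a}{C^2\pi_H^a(0)}.
$$

\subsection{Bounds valid for every $H$ and every filter}

\begin{proposition}\label{prop:l1}
For all $H\in(0,1)$,
$$
\sum_{j\in\ZZ}|\pi_H^a(j)|\le3\ell\,\pi_H^a(0)
\qquad\text{and}\qquad
\pi_H^a(0)\ge\frac{1-H}{12}\,|a|^2 .
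$$
In particular, $\kappa^a\le6\ell$.
\end{proposition}

\begin{proof}
On $\RR\times(0,\infty)$, consider the measure $d\nu=s^{2H-2}\,du\,ds$ and the triangular pulses
$$
\Lambda_t(u,s)=\Big(1-\frac{|u+t|}{s}\Big)_+,\qquad t\in\RR .
$$
For fixed $s$, we have $\int\Lambda_t^2\,du=2s/3$ and $\int(\partial_u\Lambda_t)^2du=2/s$. The function $(\Lambda_1-\Lambda_0)^2$ is bounded both by $\Lambda_0^2+\Lambda_1^2$ and by $\int_0^1(\partial_u\Lambda_t)^2dt$. Hence, in $L^2(\nu)$,
\begin{equation}\label{eq:cH}
0<c_H:=\|\Lambda_1-\Lambda_0\|^2\le\int_0^\infty2\min(s,1/s)\,s^{2H-2}ds=\frac1{H(1-H)}.
\end{equation}
Translations in $u$ preserve $\nu$, and the dilation $(u,s)\mapsto(hu,hs)$ multiplies the measure of a set by $h^{2H}$. Therefore $\|\Lambda_t-\Lambda_{t'}\|^2=c_H|t-t'|^{2H}$. By \eqref{eq:polar}, the functions
$$
F_j:=\sum_qa_q\Lambda_{j+q}=\sum_qa_q(\Lambda_{j+q}-\Lambda_0)\in L^2(\nu)
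\qquad\text{satisfy}\qquad
\langle F_j,F_0\rangle=c_H\,\pi_H^a(j).
$$

Fix $(u,s)$. The function $t\mapsto\Lambda_t(u,s)$ is continuous and piecewise affine, with three corners. By \eqref{eq:filter}, $F_j(u,s)=0$ unless the interval $(j,j+\ell)$ contains a corner. So \emph{at most $3\ell$ of the numbers $F_j(u,s)$, $j\in\ZZ$, are nonzero}. Cut the half-plane into the integer translates of $D=[0,1)\times(0,\infty)$, and note that $F_j(u+i,s)=F_{i+j}(u,s)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:key}
\sum_j\int|F_0F_j|\,d\nu=\int_D\Big(\sum_i|F_i|\Big)^2d\nu\le3\ell\int_D\sum_iF_i^2\,d\nu=3\ell\,\|F_0\|^2 .
\end{equation}
Dividing by $c_H$ proves the first inequality.

For $s<1/2$, the pulses $\Lambda_0(\cdot,s),\dots,\Lambda_\ell(\cdot,s)$ have disjoint supports. Thus
\begin{equation}\label{eq:low}
c_H\,\pi_H^a(0)=\|F_0\|^2\ge|a|^2\int_0^{1/2}\frac{2s}3\,s^{2H-2}ds=\frac{4^{-H}|a|^2}{3H}\ge\frac{|a|^2}{12H},
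\end{equation}
and the second inequality follows from \eqref{eq:cH}.
\end{proof}

\section{Confidence intervals for the Hurst parameter}\label{sec:CI}

For $\beta\in(0,1)$, let $x_{l,N}^a(\beta)<1<x_{r,N}^a(\beta)$ be the two positive solutions of $\varphi_N(x;\kappa^a)=\beta$, and let $q^a(\beta)=\sqrt{2\kappa^a\log(1/\beta)}$. These are the quantities so denoted in [BC]. We need three facts.

First, Proposition~\ref{prop:conc} applies to $W_n^a$ with $N=n-\ell$ and $\kappa=\kappa^a$, so that
\begin{equation}\label{eq:cover}
\PP\big(x_{l,n-\ell}^a(\beta)\le W_n^a\le x_{r,n-\ell}^a(\beta)\big)\ge1-2\beta\qquad(n\ge\ell+1).
\end{equation}
Second, the same proposition shows that $\PP(|W_n^a-1|\ge\varepsilon)$ decays geometrically in $n$, for each $\varepsilon\in(0,1)$. By the Borel--Cantelli lemma,
\begin{equation}\label{eq:lln}
W_n^a\longrightarrow1\quad\text{almost surely.}
\end{equation}
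Third, the logarithms of the two thresholds in \eqref{eq:cover} are the roots of $e^y-1-y=\kappa^a\log(1/\beta)/(n-\ell)$. They tend to $0$, where $e^y-1-y\sim y^2/2$. Hence
\begin{equation}\label{eq:quant}
\log x_{r,n-\ell}^a(\beta)\sim-\log x_{l,n-\ell}^a(\beta)\sim\frac{q^a(\beta)}{\sqrt n}\qquad(n\to\infty).
\end{equation}

\subsection{Known scaling parameter}

Dividing the observations by $C$, we may take $C=1$. Put
$$
v(x)=-\frac12\sum_{q\ne r}a_qa_r|q-r|^{2x},\qquad g_n(x)=2x\log n-\log v(x).
$$
The function $v$ is analytic on $\RR$, $v(H)=\pi_H^a(0)$, and $v(1)=0$ by \eqref{eq:filter}. Proposition~\ref{prop:l1} gives $v(x)\ge(1-x)|a|^2/12$ on $[0,1]$. It follows that
\begin{equation}\label{eq:taupos}
\tau^a=-v'(1)\ge|a|^2/12>0.
\end{equation}
So $v'/v$ is continuous on $[0,1)$ and tends to $-\infty$ at $1$, whence
$$
n_a:=\exp\Big(\sup_{0<x<1}\frac{v'(x)}{2v(x)}\Big)<\infty .
$$
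Let $n\ge n_a$, which is condition (21) of [BC]. Then $g_n'\ge0$ on $[0,1)$. Since $g_n$ is analytic there and tends to $+\infty$ at $1$, it is a strictly increasing bijection from $[0,1)$ onto $[g_n(0),\infty)$. We set $g_n^{-1}(y)=0$ for $y<g_n(0)$; this accounts for the truncation of the interval in [BC].

\begin{proposition}\label{prop:known}
Let $\alpha\in(0,1)$, let $a$ be any filter of order at least $2$, and set
$$
y_{\bullet,n}=\log x_{\bullet,n-\ell}^a(\alpha/2)-\log S_n^a\qquad(\bullet=l,r).
$$
\begin{enumerate}
\item If $n\ge\ell+1$, then $\PP\big(y_{l,n}\le g_n(H)\le y_{r,n}\big)\ge1-\alpha$.
\item If moreover $n\ge n_a$, then $\Hinf=g_n^{-1}(y_{l,n})$ and $\Hsup=g_n^{-1}(y_{r,n})$ satisfy
$$
\PP\big(H\in[\Hinf,\Hsup]\big)\ge1-\alpha .
$$
\item Almost surely, both endpoints tend to $H$ as $n\to\infty$, and their difference $\mu_n$ satisfies
$$
\mu_n\sim\frac{2q^a(\alpha/2)}{\sqrt n\,g_n'(H)}\sim\frac{q^a(\alpha/2)}{\sqrt n\log n}.
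$$
\end{enumerate}
\end{proposition}

\begin{proof}
Since $g_n(H)=\log W_n^a-\log S_n^a$, the first claim is \eqref{eq:cover}. The second follows because $g_n^{-1}$ is nondecreasing.

By \eqref{eq:lln} and \eqref{eq:quant}, almost surely $y_{\bullet,n}-g_n(H)\to0$ for $\bullet=l,r$. Let $J\subset(0,1)$ be any compact interval centered at $H$, of positive length. Uniformly on $J$, we have $g_n'=2\log n+O(1)$. For large $n$, the image $g_n(J)$ therefore contains $y_{l,n}$ and $y_{r,n}$, so both endpoints lie in $J$. This proves the convergence. The mean value theorem then gives $\mu_n=(y_{r,n}-y_{l,n})/g_n'(h_n)$ for some $h_n\in J$, and $y_{r,n}-y_{l,n}\sim2q^a(\alpha/2)/\sqrt n$ by \eqref{eq:quant}.
\end{proof}

\begin{remark}
Proposition~6 of [BC] assumes $\tau^a\ne0$ (Assumption $\mathbf H^a$) and, for the interval, $\tau^a\ge0$ (condition (22) there). By \eqref{eq:taupos}, both are automatic.
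\end{remark}

\subsection{Unknown scaling parameter}

The dilated filter $a^m$ has $m\ell+1$ coefficients, given by $a^m_{mq}=a_q$ and zero elsewhere. It satisfies \eqref{eq:filter}, so all the above applies to it, and $\pi_H^{a^m}(0)=m^{2H}\pi_H^a(0)$. Fix $M\ge2$ and real numbers $d_1,\dots,d_M$ such that
$$
\sum_md_m=0,\qquad\Delta:=\sum_md_m\log m>0.
$$
For $\alpha\in(0,1)$, put $\beta=\alpha/(2M)$ and
$$
\big(L_m^{\inf},L_m^{\sup}\big)=
\begin{cases}
\big(\log x_{r,n-m\ell}^{a^m}(\beta),\ \log x_{l,n-m\ell}^{a^m}(\beta)\big)&\text{if }d_m\ge0,\\[3pt]
\big(\log x_{l,n-m\ell}^{a^m}(\beta),\ \log x_{r,n-m\ell}^{a^m}(\beta)\big)&\text{if }d_m<0.
\end{cases}
$$

\begin{proposition}\label{prop:unknown}
Let $a$ be any filter of order at least $2$, and set
\begin{align*}
\Hinf&=\max\Big(0,\ \frac1{2\Delta}\sum_md_m\big(\log S_n^{a^m}-L_m^{\inf}\big)\Big),\\
\Hsup&=\min\Big(1,\ \frac1{2\Delta}\sum_md_m\big(\log S_n^{a^m}-L_m^{\sup}\big)\Big).
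\end{align*}
\begin{enumerate}
\item If $n\ge M\ell+1$, then $\PP\big(H\in[\Hinf,\Hsup]\big)\ge1-\alpha$, whatever the value of $C$.
\item Almost surely, both endpoints tend to $H$ as $n\to\infty$, and their difference $\mu_n$ satisfies
$$
\mu_n\sim\frac1{\Delta\sqrt n}\sum_m|d_m|\,q^{a^m}\Big(\frac\alpha{2M}\Big).
$$
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\log S_n^{a^m}=\log W_n^{a^m}+2H\log m+\log\big(C^2n^{-2H}\pi_H^a(0)\big)$, and the last term does not depend on $m$. Before truncation, the two endpoints are therefore
\begin{equation}\label{eq:ends}
H+\frac1{2\Delta}\sum_md_m\big(\log W_n^{a^m}-L_m^{\bullet}\big),\qquad\bullet=\inf,\ \sup .
\end{equation}
By \eqref{eq:cover} and a union bound, with probability at least $1-2M\beta=1-\alpha$ we have
$$
d_mL_m^{\sup}\le d_m\log W_n^{a^m}\le d_mL_m^{\inf}\qquad\text{for all }m.
$$
On this event $H$ lies between the endpoints, which proves the first claim.

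By \eqref{eq:lln} and \eqref{eq:quant}, both quantities in \eqref{eq:ends} tend almost surely to $H\in(0,1)$. The truncations are thus eventually inactive. From then on $\mu_n=\frac1{2\Delta}\sum_md_m(L_m^{\inf}-L_m^{\sup})$, and \eqref{eq:quant} gives the equivalent.
\end{proof}

\section{Discussion}\label{sec:disc}

Propositions~\ref{prop:known} and~\ref{prop:unknown} contain every assertion of Propositions 6 and 7 of [BC], with the same constant $\kappa^a$ and the same conditions on $n$. The inputs of the two proofs compare as follows.

\begin{center}
\begin{tabular}{p{2.7cm}p{5.4cm}p{4.8cm}}
\hline
Step & In [BC] & Here\\
\hline
Tail bounds & Malliavin derivative, density formula, differential inequality & Diagonalization and a chord\\
$\kappa^a<\infty$ & Binomial series, l'Hospital's rule, compactness & Three corners, and \eqref{eq:key}\\
$\pi_H^a(0)>0$ & Taken as known & Disjoint pulses, \eqref{eq:low}\\
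$\tau^a>0$ & Assumed, checked on examples & Same inequality\\
$W_n^a\to1$ & Quoted from \citet{Coe} & Borel--Cantelli lemma\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:CI} remains valid if $\kappa^a$ is replaced by any finite upper bound. One may thus use a new filter with the constant $6\ell$, or $4\ell$ by Proposition~\ref{prop:2l} below, without any optimization over $H$. The exact value gives shorter intervals: for $a=(1,-2,1)$, [BC] finds $\kappa^a=16/3$, whereas $4\ell=8$. The evaluation of $\kappa^a$ for particular filters and the simulation study of [BC] are separate from the main result, and we have not revisited them.

\appendix

\section{Complements on the $\ell^1$-norm for filtered fBm}\label{sec:app}

The triangle has the advantage of working for all $H$ at once. If the pulse is allowed to depend on $H$, two break points are enough. Rectangular pulses go back to \citet{CGM95}, and ramps are familiar from traffic models, see \citet{KT}.

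\begin{proposition}\label{prop:2l}
For all $H\in(0,1)$, we have $\sum_j|\pi_H^a(j)|\le2\ell\,\pi_H^a(0)$. For $H\le1/2$, this only requires $\sum_qa_q=0$.
\end{proposition}

\begin{proof}
We repeat the proof of \eqref{eq:key} with $\Lambda_t(u,s)=\psi((u+t)/s)$ for another function $\psi$.

If $H<1/2$, take $\psi=\mathbf 1_{[0,1)}$. Then $\int(\Lambda_1-\Lambda_0)^2du=2\min(s,1)$, so $0<c_H<\infty$. The pulse is piecewise constant, with two jumps.

If $H>1/2$, take $\psi(x)=\min(x_+,1)$. Then $0\le\Lambda_1-\Lambda_0\le\min(1,1/s)$ and $\int(\Lambda_1-\Lambda_0)\,du=1$. So $\int(\Lambda_1-\Lambda_0)^2du\le\min(1,1/s)$, and again $0<c_H<\infty$. The pulse is piecewise affine, with two corners.

In both cases, $F_j(u,s)=0$ unless $(j,j+\ell]$ contains one of the two break points. Hence \eqref{eq:key} holds with $2\ell$ in place of $3\ell$. Letting $H\uparrow1/2$, Fatou's lemma gives the case $H=1/2$.
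\end{proof}

For filters of order $1$ the constant is optimal: by [BC, Appendix A], the $\ell^1$-norm for the dilated filter $(-1,1)^m$ tends to $2m=2\ell$ as $H\uparrow1/2$.

In [BC], the finiteness of $\kappa^a$ is deduced from a continuity property (Proposition~5 there). We did not need it, but the triangular pulses give it too, with no extra assumption on the filter.

\begin{proposition}
For every filter of order at least $2$, the function $H\mapsto\|\rho_H^a\|_{\ell^1(\ZZ)}$ extends to a continuous function on $[0,1]$.
\end{proposition}

\begin{proof}
For fixed $j$, $\pi_H^a(j)$ is a finite sum of exponentials in $H$, and it vanishes at $H=1$ by \eqref{eq:filter}. The only zero of $v$ in $[0,1]$ is at $1$, and it is simple by \eqref{eq:taupos}. So each $\rho_H^a(j)$ extends continuously to $[0,1]$, and it remains to bound the tail of the series uniformly in $H$.

Use the notation of the proof of Proposition~\ref{prop:l1}, and let $A=\sum_qq|a_q|$. The function $F_0(\cdot,s)$ is bounded by $A/s$ in absolute value. It vanishes outside a subset of $(-s-\ell,s)$ of measure at most $3\ell$. If $\sigma\ge1$ and $|j|\ge2\sigma+\ell$, then $F_0F_j=0$ on $\{s\le\sigma\}$. Restricting \eqref{eq:key} to $\{s>\sigma\}$ and using \eqref{eq:low}, we obtain
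$$
\sum_{|j|\ge2\sigma+\ell}|\rho_H^a(j)|\le\frac{3\ell}{\|F_0\|^2}\int_\sigma^\infty3\ell A^2s^{2H-4}ds\le\frac{108\,\ell^2A^2}{|a|^2\,\sigma}.
$$
This bound does not depend on $H$ and tends to $0$ as $\sigma\to\infty$.
\end{proof}

\end{document}
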